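# The Worst-Case Value of Lookahead in Bayesian Active Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian active search, we spend $t$ label queries to find as many targets as possible. Garnett et al. (2012) proved that the $m$-step lookahead policy can outperform the $\ell$-step policy by an unbounded factor when $m>\ell$. We determine this factor. Uniformly over all $m\ne\ell$, the largest possible ratio of expected utilities is

$$\frac t2\Big(1-\frac{\ell\log^* t}{t}\Big)_+^2+o(t),$$

where $\log^*$ is the iterated logarithm. The formula also holds for $m<\ell$, so lengthening the horizon can be as damaging as shortening it. It shows that a horizon of $o(t/\log^*t)$ has asymptotically the same worst-case guarantee as greedy search, and that the ratio first becomes sublinear at a horizon of about $t/\log^*t$. When the horizon is a fixed fraction $\alpha\in(0,1)$ of the budget, we show that the ratio is $\Theta(t/\log\cdots\log t)$, with $\lceil1/\alpha\rceil-1$ logarithms.

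## 1. Introduction

In applications such as drug discovery and fraud detection, labels are expensive, and the reason to request them is to locate members of a valuable class. The Bayesian optimal policy for this *active search* problem plans to the end of the budget and is generally intractable. A standard substitute plans $\ell$ queries ahead, makes the first of them, and plans again.

Garnett et al. (2012) showed that the choice of horizon can matter by an arbitrary factor, provided the budget is large enough. The lower bound in their proof is about $t/(2\ell)$ for $\ell\ll t$. This suggests that the worst-case loss falls in proportion to the horizon. We will show that it does not.

We make three contributions. First, we find the worst-case ratio between any two horizons up to an additive $o(t)$. For $\ell=o(t/\log^*t)$ it is $(1+o(1))t/2$, which improves the earlier lower bound by a factor of $\ell$ and cannot be improved further. Second, we remove the assumption $m>\ell$. In fact, given any set of horizons of length $o(t/\log^*t)$, there is one prior on which each of them loses a factor $(1-o(1))t/2$ to every horizon outside the set. Third, we find the order of the ratio for horizons proportional to the budget. For example, planning over half the budget loses a factor $\Theta(t/\log t)$ in the worst case, and planning over a third loses $\Theta(t/\log\log t)$.

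Sections 2 and 3 define the problem and review earlier work. Section 4 develops the properties of lookahead that we need. Section 5 states the main theorems and proves the lower bounds, and Section 6 proves the matching upper bounds.

## 2. Problem Definition

Let $\mathcal X$ be a finite set of at least $t$ points, and let $\mathcal P$ be a known joint prior on their labels $y_x\in\{0,1\}$. Points with label 1 are *targets*, and we assume that a target exists with positive probability. A query reveals one label. We call it a *hit* if the label is 1 and a *miss* otherwise. The utility $u(\mathcal D)$ of a set of observations is its number of hits.

A deterministic policy is a decision tree that never repeats a query. We take it to be defined on every string of answers, even those of probability zero. Its *zero path* is the sequence of points it queries when every answer is 0. A randomized policy is a mixture of deterministic ones.

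Logarithms are natural. We write $\log^{(r)}$ for the $r$-fold logarithm, with $\log^{(0)}z=z$, and $\log^*z$ for the least $r$ such that $\log^{(r)}z\le1$. Finally, $z_+\triangleq\max(z,0)$.

## 3. Related Work

The closest result is Theorem 1 of Garnett et al. (2012). Their construction offers large clumps of identically labeled points alongside smaller, slightly more probable clumps that distract the shorter horizon. As the clump probabilities tend to zero with ratio tending to one, their lower bound tends to $t(t+1)/(2\ell(t+\ell))$. Our construction retains their idea of slightly more attractive decoys.

Jiang et al. (2017) later proved that no polynomial-time policy with access to conditional marginal probabilities achieves a constant approximation ratio. Related hardness results hold for cost minimization (Jiang et al., 2019) and for multiclass search (Nguyen & Garnett, 2023). These concern all efficient policies, whereas we give matching upper and lower bounds for lookahead policies of every depth, efficient or not. We borrow the idea of concealing a large "treasure" of targets behind other labels, which appears in Jiang et al. (2017) and, for adaptive optimization, in Golovin & Krause (2011). Jiang et al. (2018) conceal a treasure behind a walk down a tree in order to separate batch from sequential search. They also simulate policies on fictitious negative labels, as we will. Our trees differ in having stages whose rewards grow as a tower of exponentials, and we prove that this rate of growth is essentially the fastest that can be concealed.

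Our simplest upper bound combines the recurrence of Nemhauser et al. (1978) for greedy maximization with a telescoping argument of the kind used for rollout (Bertsekas et al., 1997). We assume no submodularity.

That deeper lookahead can hurt is known in heuristic search (Bulitko et al., 2003). Sengupta (2026) gives a small feature-acquisition problem on which three-step replanning is slightly worse than two-step replanning. We are not aware of an earlier unbounded separation in this direction for active search.

## 4. The Lookahead Policies

Let $V_s(\mathcal D)$ be the largest expected number of hits obtainable with at most $s$ further queries given $\mathcal D$, and write $V_s\triangleq V_s(\emptyset)$. With $n$ queries remaining, the *$\ell$-step policy* sets $s=\min(\ell,n)$ and queries an unlabeled point maximizing

$$\mathbb E\big[y_x+V_{s-1}(\mathcal D\cup\{(x,y_x)\})\mid\mathcal D\big].$$

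We call such a point *$s$-optimal*. The maximum equals $V_s(\mathcal D)$.

For $1\le\ell\le t$, let $U_\ell$ be the expected utility of this policy after $t$ queries, so that $U_t=V_t$ is the optimum. All of our bounds hold however ties are broken. By conditioning on any random choices, we may assume that they are broken deterministically.

We will use two elementary facts. If $\mathcal E$ extends $\mathcal D$ by at most $s$ adaptive queries, then concatenating policies gives

$$\mathbb E\big[u(\mathcal E)-u(\mathcal D)+V_a(\mathcal E)\mid\mathcal D\big]\le V_{s+a}(\mathcal D).\tag{1}$$

Also, after gathering any $\mathcal E$ adaptively, we may run the optimal policy from its beginning, looking up the labels already in $\mathcal E$. Hence

$$V_t\le\mathbb E\big[u(\mathcal E)+V_t(\mathcal E)\big].\tag{2}$$

A lookahead policy may keep postponing the rewards in its plan. We therefore measure its progress by counting both collected and planned rewards.

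**Lemma 1.** *There are adaptively gathered datasets $\mathcal E_0,\dots,\mathcal E_t$ whose expected utilities $\Phi_j$ satisfy $\Phi_0=0$, $\Phi_\ell=V_\ell$, $\Phi_t=U_\ell$, and*

$$\Phi_{j+1}-\Phi_j\ge\mathbb E\,V_1(\mathcal E_j)\qquad(0\le j<t).$$

*For $j<t$, the dataset $\mathcal E_j$ extends, by fewer than $\ell$ adaptive queries, a dataset $\mathcal D$ with $\mathbb E\,V_\ell(\mathcal D)\le U_\ell$.*

*Proof.* Let $\mathcal D_i$ be the first $i$ observations of the $\ell$-step policy. Given $j$, put $s=\min(j,\ell-1)$ and $i=j-s$. Obtain $\mathcal E_j$ by running an optimal $s$-query policy from $\mathcal D_i$, so that

$$\Phi_j=\mathbb E[u(\mathcal D_i)+V_s(\mathcal D_i)].$$

The last $\ell-1$ queries of the $\ell$-step policy are optimal, so $\Phi_t=U_\ell$. For $j<t$ we also have

$$\Phi_{j+1}=\mathbb E[u(\mathcal D_i)+V_{s+1}(\mathcal D_i)].$$

For $j<\ell-1$ this is the definition. Otherwise it holds because the query made at $\mathcal D_i$ is $\ell$-optimal. In particular $\Phi_\ell=V_\ell$, and (1) with $a=1$ gives the claimed increment. Finally, $j<t$ implies $i\le t-\ell$, and so $\mathbb E\,V_\ell(\mathcal D_i)\le\Phi_{i+\ell}\le\Phi_t$. $\square$

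## 5. Potential Gain from Changing the Horizon

Define

$$\rho(m,\ell,t)\triangleq\sup_{\mathcal X,\mathcal P}\frac{U_m}{U_\ell}.$$

We begin with a variant of the example of Garnett et al. (2012). Take $t$ clumps of $t$ points, each clump with weight 1, and $t$ single points, each with weight $1+\delta$. Choose one of these $2t$ sets, with probability proportional to its weight, to be the set of targets. Until it finds a target, the greedy policy queries only single points, so its utility is proportional to $t(1+\delta)$. Testing the clumps instead gives utility proportional to $t+(t-1)+\dots+1$. Thus $\rho(t,1,t)\ge(t+1)/2$.

To distract an $\ell$-step policy in the same way, each decoy must be worth $\ell$ targets, because the policy can see $\ell$ targets in each clump. We will do better by placing each clump at the end of a maze that yields almost nothing within $\ell$ queries. The maze takes about $\ell\log^*t$ queries to cross, which explains the following result.

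**Theorem 1.** *As $t\to\infty$, uniformly over distinct $\ell,m\in\{1,\dots,t\}$,*

$$\rho(m,\ell,t)=\frac{(t-\ell\log^*t)_+^2}{2t}+o(t).$$

*Moreover, $\rho(m,\ell,t)<t/2+1$ for all $\ell$, $m$, and $t$.*

**Theorem 2.** *Fix an integer $r\ge1$ and $\gamma\in(0,1]$. As $t\to\infty$, uniformly over distinct $\ell,m\in\{1,\dots,t\}$ with $(r+\gamma)\ell\le t\le(r+1)\ell$,*

$$\rho(m,\ell,t)=\Theta\big(t/\log^{(r)}t\big).$$

Both lower bounds come from one construction, which handles any set of horizons at once.

**Theorem 3.** *Let $S\subseteq\{1,\dots,t\}$ have largest element $L$. Let $\eta\in(0,1/2]$, and let $k\ge2$ and $r\ge0$ be integers with $\log^{(r)}L\ge1$. Put $C\triangleq17/\eta^2$ and*

$$K\triangleq(1+\eta)\max(r,1)L+C\log L,\qquad p\triangleq\min\Big\{\frac1k,\frac{\eta}{6CL\log^{(r)}L}\Big\}.$$

*There is a prior on which, for every $\ell\in S$ and every $m\in\{1,\dots,t\}\setminus S$,*

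$$\frac{U_m}{U_\ell}\ge\frac{(k-1)p}{1+\eta}\cdot\frac{(t-k-K)_+^2}{2t}.\tag{3}$$

### 5.1. Tree priors

Consider a finite rooted tree in which each vertex $v$ has a mass $\mu(v)>0$ that is at least the total mass of its children. A random path starts at the root. From $v$ it moves to a child $c$ with probability $\mu(c)/\mu(v)$, and it stops with the remaining probability. The points of $\mathcal X$ are the nonroot vertices, and the targets are those on the path.

Given $\mathcal D$, call a vertex *sure* if it lies on the path with posterior probability 1, and *possible* if that probability is positive. The *frontier* consists of the possible children of the deepest sure vertex. Every possible vertex is either sure or in the subtree of a frontier vertex.

A policy is *descending* if it queries the shallowest unlabeled sure point whenever there is one, queries a frontier vertex otherwise, and stops early only if neither exists. We call a labeling *long* if it has at least $t$ targets.

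**Lemma 2.** *Consider a tree prior, observations $\mathcal D$, and $s\ge1$.*

*(a) Some descending policy attains $V_s(\mathcal D)$.*

*(b) Suppose $\operatorname{card}\mathcal D+s\le t$. An unlabeled point $x$ is not $s$-optimal in either of the following cases:*

1. *$x$ is not possible, and some long labeling has positive posterior probability;*
2. *$x$ lies below a frontier vertex $c$, and each of the events $\{y_c=0\}$ and $\{y_c=1,y_x=0\}$ contains a long labeling of positive posterior probability.*

*Proof.* (a) We simulate a given $s$-query policy $\pi$ by a descending one. When $\pi$ requests $x$, repeat the following. Query all unlabeled sure points, shallowest first. If the label of $x$ is now determined, report it to $\pi$. Otherwise query the frontier vertex whose subtree contains $x$. After $\pi$ finishes, continue in any descending manner.

Let $\pi$ have $H$ hits and $M$ misses, and let the simulation, ignoring its budget, have $H'$ hits and $M'$ misses by the time $\pi$ finishes. Every target requested by $\pi$ gets queried, so $H'\ge H$. A miss made while answering $x$ establishes $y_x=0$, so $M'\le M$. The first $s$ queries of the simulation therefore contain at least

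$$\min(H',s-M')\ge H\tag{4}$$

hits.

(b) We first show that the simulation is strictly better in expectation if $M'<M$ on some long labeling of positive posterior probability. If $H'>H$ on that labeling, (4) is strict. If $H'=H$, the simulation has a query to spare when $\pi$ finishes. Fewer than $t$ points are then labeled, and the history is consistent with a long labeling, so the spare query hits with positive probability.

Now let $\pi$ query $x$ and then follow an optimal descending policy. It suffices to show that $\pi$ is suboptimal. In case 1, the simulation saves the miss at $x$, and we are done.

In case 2, let $j$ be the number of unlabeled sure points. If $j\ge s$, then $V_s(\mathcal D)=s$, whereas $x$ can miss. If $j=s-1$, querying $c$ and the sure points is better than $\pi$, because $c$ is more probable than $x$.

Suppose $j\le s-2$. A miss at $x$ changes neither the sure vertices nor the frontier, so after this miss $\pi$ collects the sure points and queries a frontier vertex $c'$. If $c'=c$, consider the event $\{y_c=0\}$. If $c'\ne c$, consider $\{y_c=1,y_x=0\}$. On the chosen event, the simulation learned $y_{c'}=0$ while answering $x$, so it saves a miss. $\square$

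For a nonroot vertex $v$, let $W_v(s)$ be $\mu(v)$ times the optimal expected number of hits from $s$ queries in the subtree of $v$, conditional on $y_v=1$. Here $v$ itself may be queried, and $W_v(s)\triangleq0$ for $s\le0$. A descending policy queries $v$ and then tests its children until one hits. Lemma 2(a), applied to this subtree, therefore gives

$$W_v(s)=\mu(v)+\max\sum_{i\ge1}W_{c_i}(s-i)\qquad(s\ge1),\tag{5}$$

where the maximum is over orderings $c_1,c_2,\dots$ of the children.

### 5.2. A maze

Use the parameters of Theorem 3. Let $z_1\triangleq\log^{(r)}L$ and $z_{j+1}\triangleq e^{z_j}$, so that $z_{r+1}=L$ and $z_{j+1}\ge2z_j$. For $1\le j\le r$, define

$$h_j\triangleq\lceil16z_j/\eta^2\rceil\le Cz_j,\qquad k_j\triangleq1+\lceil2(1+\eta)L/h_j\rceil.$$

A *maze* has a root followed by $r$ stages. Stage $j$ consists of $h_j$ levels with branching factor $k_j$, and each vertex divides all of its mass equally among its children. Below each bottom vertex (the root, if $r=0$) we attach a chain of $t$ vertices of the same mass. Every labeling that enters a maze is thus long.

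For a maze with root $v$, let $A(s)\triangleq W_v(s)/\mu(v)$. This function is strictly increasing on $\{0,\dots,t\}$, because an unlabeled target always remains.

**Lemma 3.** *We have $A(L)\le3C\log^{(r)}L$ and $\sum_jh_j(k_j-1)/2\le K$.*

*Proof.* For $r=0$, $A(L)=L$ and the sum is empty, so let $r\ge1$. Run a descending policy without a budget. Its numbers of misses at different levels are independent, and in stage $j$ they are uniform on $\{0,\dots,k_j-1\}$. The total $M_j$ for that stage has mean

$$h_j(k_j-1)/2\in\big[(1+\eta)L,\ (1+\eta)L+h_j/2\big].$$

Since $\sum_jh_j/2\le Cz_r=C\log L$, the second claim follows.

The mean of $M_j$ exceeds $L$ by at least $\eta h_j(k_j-1)/4$. The inequality of Hoeffding (1963) states that a sum of $h$ independent variables in $[0,b]$ falls at least $d$ below its mean with probability at most $\exp(-2d^2/(hb^2))$. Hence

$$\Pr(M_j\le L)\le e^{-\eta^2h_j/8}\le z_{j+1}^{-2}.$$

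Passing stage $j$ within $L$ queries requires $M_j\le L$. The next stage, or the final chain if $j=r$, contributes at most $Cz_{j+1}$ hits to those queries. Therefore

$$A(L)\le1+Cz_1+C\sum_{j=1}^r\frac1{z_{j+1}}\le3Cz_1.\qquad\square$$

### 5.3. Steering the horizons

*Proof of Theorem 3.* We attach several kinds of subtrees to a common root. We call these subtrees *regions* and their top vertices *entries*.

**Rich regions.** A rich region has an entry of mass 1 whose children are the roots of $k$ mazes, each of mass $p$. Write $F$ for the function $W$ of this entry. By (5), $F(s)=1+p\sum_{i=1}^kA(s-i)$ for $s\ge1$. Put $\beta\triangleq\eta/L$. Lemma 3 and the choice of $p$ give

$$0<F(s+1)-F(s)=p\big(A(s)-A(s-k)\big)\le\beta/2\qquad(1\le s\le L).\tag{6}$$

Choose $\delta>0$ smaller than all $L$ of these increments. Then $F(L)+\delta\le1+\eta$.

**Decoys.** For $\ell\in S$, an *$\ell$-decoy* has an entry of mass $F(\ell)+\delta-\beta(\ell-1)$ and $\ell-1$ leaves of mass $\beta$. The entry has mass greater than $1-\eta\ge\eta>\beta(\ell-1)$, so this is a valid subtree. By (5), the function $W$ of its entry is

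$$G_\ell(s)=F(\ell)+\delta-\beta(\ell-s)_+\qquad(s\ge1).$$

It rises faster than $F$ up to $\ell$ and is constant afterward. By (6) and the choice of $\delta$,

$$G_\ell(\ell)>F(\ell),\qquad G_\ell(s)<F(s)\quad\text{for }s\ge1,\ s\ne\ell.\tag{7}$$

Take $t$ rich regions and, for each $\ell\in S$, $t$ copies of the $\ell$-decoy. Give the root mass $Z$, the total mass of the entries, so that exactly one region contains targets.

**The policies before the first hit.** Suppose that all queries so far were misses at entries, and that at least $s$ queries remain. Let $B(s)\triangleq\max_eW_e(s)$, where $e$ ranges over entries. We claim that every $s$-optimal point is an entry attaining $B(s)$.

Let $x$ lie in an untested region with entry $e$, and let $\sigma$ be any $n$-query policy. Modify $\sigma$ to query $e$ first, to assume label 0 outside the region, and to stop after $n$ queries. When $y_e=1$, the modified policy gets at least one hit, and at least as many as $\sigma$. Hence

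$$\mu(x)\,\mathbb E[\text{hits of }\sigma\mid y_x=1]\le W_e(n)-\big(\mu(e)-\mu(x)\big).\tag{8}$$

In our regions, $\mu(x)<\mu(e)$ whenever $x\ne e$.

Let $Z'$ be the mass of the untested entries, and consider an $s$-query policy with zero path $x_1,\dots,x_s$. By (8), the event that its first hit occurs at $x_i$ contributes at most $B(s-i+1)/Z'$ to its expected utility. (Points in tested regions contribute nothing.) For $i=1$, the inequality is strict unless $x_1$ is an entry attaining $B(s)$. At least $s$ regions of each kind are untested, so all $s$ bounds are attained together by testing suitable distinct entries and continuing optimally after a hit. This proves the claim.

By (7) and induction, a lookahead policy that has not yet had a hit tests a decoy if its current horizon is in $S$, and a rich region otherwise. Let $e_n$ be the entry it tests with $n$ queries remaining. Its expected utility is

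$$\frac1Z\sum_{n=1}^t\mu(e_n)\,\mathbb E[\text{hits}\mid y_{e_n}=1].\tag{9}$$

**Horizons in $S$.** Let $\ell\in S$. The $n$th summand in (9) is at most $W_{e_n}(n)$. If $n\ge\ell$, then $e_n$ belongs to a decoy, and otherwise $n<L$. In both cases the summand is at most $F(L)+\delta$. Thus

$$ZU_\ell\le(1+\eta)t.\tag{10}$$

**Horizons outside $S$.** Let $m\notin S$ and $n>k+K$. Since $K\ge L$, we have $\min(m,n)\notin S$, so $e_n$ belongs to a rich region. Suppose that it hits.

Say that a query *tests* a vertex $c$ if it is made at $c$ or at a descendant of the same mass. Such a query reveals exactly $y_c$. While at least two mazes are possible, Lemma 2(b) forces every query to test a possible maze root. The policy therefore tests $k-1$ of these roots in a fixed order until one hits. With probability $(k-1)p$, one does, after fewer than $k$ misses.

From then on, all labelings of positive posterior probability are long, and the frontier is either empty or has at least two vertices. We claim that every later query is at a sure point or tests a frontier vertex. Indeed, as long as this holds, no labeled point lies in the subtree of a current frontier vertex, and Lemma 2(b) excludes all other queries at the next step.

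Each further miss thus eliminates one of the equally likely children of the deepest sure vertex. A level with branching factor $k_j$ costs at most $(k_j-1)/2$ misses in expectation, so the whole maze costs at most $K$ by Lemma 3. Every other query is a hit. The $n$th summand in (9) is therefore at least $(k-1)p(n-k-K)$, and

$$ZU_m\ge(k-1)p\sum_{n=1}^t(n-k-K)_+\ge(k-1)p\,\frac{(t-k-K)_+^2}{2}.$$

Dividing by (10) gives (3). $\square$

### 5.4. The lower bounds in Theorems 1 and 2

In both cases, fix a small $\eta$ and take $k=\lceil\eta t\rceil$.

For Theorem 1, we may assume $L\log^*t<t$, since otherwise the lower bound is trivial. Let $r$ be the largest integer with $\log^{(r)}L\ge1$. Then $\log^{(r)}L<e$ and $r\le\log^*t$. Because $L<t/\log^*t$, we have $p=1/k$ once $t$ is large in terms of $\eta$. Also

$$k+K\le L\log^*t+2\eta t+C\log t+1.$$

For such $t$, the right-hand side of (3) is at least $(t-L\log^*t)^2/(2t)-O(\eta t)$, with an absolute implied constant. Since $\eta$ is arbitrary, $S=\{\ell\}$ gives the lower bound in Theorem 1. General $S$ gives the simultaneous statement made in the introduction.

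For Theorem 2, take $S=\{\ell\}$ and the given $r$, and choose $\eta$ so that $\eta+(1+\eta)r/(r+\gamma)<1$. Then $t-k-K=\Omega(t)$ and $(k-1)p=\Omega(1/\log^{(r)}t)$, and (3) gives the result.

For long horizons these priors have very many points. When $L=o(\sqrt t)$, however, we may take $r=0$ and still have $p=1/k$. The ratio $(1-o(1))t/2$ is then attained with $O(t^3)$ points.

## 6. Bounding the Gain

Since $U_m\le V_t$, it suffices to bound $V_t/U_\ell$. The prior is now arbitrary.

### 6.1. A bound for every horizon

Run an optimal $t$-query policy from a dataset $\mathcal E$. Its first hit occurs at step $i$ with probability at most $V_1(\mathcal E)$, because this requires the $i$th point of its zero path to be a target. It then has at most $t-i+1$ hits in total. Thus $V_t(\mathcal E)\le TV_1(\mathcal E)$, where $T\triangleq t(t+1)/2$.

By (2) and Lemma 1, $V_t\le\Phi_j+T(\Phi_{j+1}-\Phi_j)$ for every $j<t$. The gap $V_t-\Phi_j$ therefore shrinks by a factor of $1-1/T$ at each step, and

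$$\frac{U_\ell}{V_t}\ge1-\Big(1-\frac1T\Big)^t\ge\frac tT-\frac{t(t-1)}{2T^2}=\Big(\frac t2+\frac{t^2}{t^2+1}\Big)^{-1}.$$

This proves $\rho(m,\ell,t)<t/2+1$.

### 6.2. A bound on how quickly hits can accumulate

We next show that no prior can conceal its targets behind a much shorter maze than ours. The idea is that a policy with few hits can be imitated cheaply, by making a random subset of its queries and guessing 0 for the rest.

Fix a deterministic policy, and let $H(a)$ be its number of hits in the first $a$ steps. Dividing its zero path into blocks of $\ell$ points gives

$$\Pr\big(H(r\ell)\ge1\big)\le rV_\ell.\tag{11}$$

**Lemma 4.** *Let $r\ge1$ and $g$ be integers, let $1\le z\le g\le\ell$, and suppose that $\log^{(r-1)}z$ is defined and positive. Then*

$$\Pr\big(H(r(\ell-g))>z\big)\le\frac{10\log(er\ell/g)}{\log^{(r-1)}z}\,V_\ell.$$

*Proof.* Put $b\triangleq\log(er\ell/g)\ge1$ and $H_j\triangleq H(j(\ell-g))$. For $1\le j<r$, consider the following randomized policy. Choose a uniformly random $g$-element subset $I$ of $\{1,\dots,r\ell\}$. Simulate the given policy for $j(\ell-g)$ steps, making the queries at times in $I$ and reporting 0 for the others. Then follow it for $\ell-g$ further steps, making every query. This uses at most $\ell$ queries.

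If $I$ contains the times of all $H_j$ hits in the true run, the simulation agrees with the true run and collects at least $H_{j+1}-H_j$ hits. Given labels for which $H_j\le g$, this has probability

$$\binom g{H_j}\Big/\binom{r\ell}{H_j}\ge e^{-bH_j},$$

by the bounds $(n/h)^h\le\binom nh\le(en/h)^h$. Hence, for $0\le\theta\le g$,

$$\mathbb E\big[(H_{j+1}-H_j)\,\mathbf 1\{H_j\le\theta\}\big]\le e^{b\theta}V_\ell.\tag{12}$$

Let $\zeta_j\triangleq\log^{(r-j)}z$ and $\theta_j\triangleq\zeta_j/(2b)\le z$. Markov's inequality gives $\Pr(H_1>\theta_1)\le2bV_\ell/\zeta_1$. Applied to (12), it gives

$$\Pr(H_j\le\theta_j,\ H_{j+1}>\theta_{j+1})\le\frac{2b\,e^{\zeta_j/2}}{e^{\zeta_j}-\zeta_j}V_\ell\le\frac{4b}{\zeta_j}V_\ell,$$

where we used $e^\zeta\ge2\zeta$ and $e^{\zeta/2}\ge\zeta$. If $H_r>z$, one of these $r$ events occurs. Since $\zeta_{j+1}\ge2\zeta_j$, their probabilities sum to at most $10bV_\ell/\zeta_1$. $\square$

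Put $a=r(\ell-g)$. We have $\mathbb E\,H(a)\le z\Pr(H(a)\ge1)+a\Pr(H(a)>z)$. Both (11) and Lemma 4 hold for every prior, and hence for every posterior. So for every $\mathcal D$,

$$V_a(\mathcal D)\le\kappa V_\ell(\mathcal D),\qquad\kappa\triangleq rz+\frac{10r\ell\log(er\ell/g)}{\log^{(r-1)}z}.\tag{13}$$

### 6.3. The upper bound in Theorem 1

We first refine the argument of Section 6.1. For every integer $w\ge0$ and every dataset $\mathcal E$,

$$V_t(\mathcal E)\le\lceil t/\ell\rceil\,V_{w+\ell}(\mathcal E)+\tfrac12(t-w+1)_+^2\,V_1(\mathcal E).\tag{14}$$

To see this, let $\tau$ be the time of the optimal policy's first hit. Call a hit *early* if it occurs before time $\tau+w$, and *late* otherwise. The expected number of late hits is at most $V_1(\mathcal E)\sum_{i=1}^t(t-i+1-w)_+$, which is at most the second term.

For the early hits, divide time into $\lceil t/\ell\rceil$ blocks of at most $\ell$ steps. For each block, consider the policy that pretends all earlier answers were 0 and then follows the optimal policy for up to $w+\ell$ steps. It collects every early hit whenever $\tau$ lies in that block. Summing over the blocks gives the first term.

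Now fix $\eta\in(0,1/3)$ and write $\lambda\triangleq\log^*t$. If $\ell\lambda\le\eta t$, Section 6.1 already gives

$$\frac{V_t}{U_\ell}\le\frac{(t-\ell\lambda)^2}{2t}+\eta t+1.$$

Suppose instead that $t/\ell<\lambda/\eta$, and choose

$$r=\lfloor(1-\eta)\lambda\rfloor,\quad g=\lceil\eta\ell\rceil,\quad z=\sqrt t,\quad w=r(\ell-g)-2\ell.$$

For $t$ large in terms of $\eta$, we have $z\le g\le\ell$ and $w\ge(1-3\eta)\ell\lambda$. Also $\log^*(\log^{(r)}t)=\lambda-r\ge\eta\lambda$, so for large $t$,

$$\log^{(r-1)}z\ge\log^{(r)}t\ge\lambda^4.$$

The constant in (13) therefore satisfies, uniformly in $\ell$,

$$\lceil t/\ell\rceil\,\kappa\le\frac{2\lambda}{\eta}\Big(\lambda\sqrt t+\frac{10\,t\log(e\lambda/\eta)}{\lambda^3}\Big)=o(t).$$

The $t$ increments in Lemma 1 sum to $U_\ell$, so some $j<t$ has $\mathbb E\,V_1(\mathcal E_j)\le U_\ell/t$. Let $\mathcal D$ be the dataset that the lemma associates with $\mathcal E_j$. By (1) and (13),

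$$\mathbb E\,V_{w+\ell}(\mathcal E_j)\le\mathbb E\,V_{w+2\ell}(\mathcal D)\le\kappa\,\mathbb E\,V_\ell(\mathcal D)\le\kappa U_\ell.$$

Applying (2) and (14) to $\mathcal E_j$, and using $\Phi_j\le U_\ell$, we obtain

$$\frac{V_t}{U_\ell}\le1+\lceil t/\ell\rceil\kappa+\frac{(t-w+1)_+^2}{2t}.$$

Finally, $t-w\le(1-3\eta)(t-\ell\lambda)+3\eta t$. The right-hand side is thus at most $(t-\ell\lambda)_+^2/(2t)+O(\eta t)+o(t)$. Since $\eta$ is arbitrary, Theorem 1 follows. $\square$

### 6.4. The upper bound in Theorem 2

Let $t\le(r+1)\ell$, and let $H$ count the hits of the optimal policy. We have

$$V_t\le\sqrt t\,\Pr\big(H(t)\ge1\big)+\sum_{i=1}^t\Pr\big(H(i)>\sqrt t\big).$$

Put $g_i\triangleq\lfloor(t-i)/(r+1)\rfloor$. Then $g_i\le\ell$ and $i\le(r+1)(\ell-g_i)$, and each value of $g_i$ occurs at most $r+1$ times.

By (11), the first term and the summands with $g_i<\sqrt t$ contribute $O(\sqrt t)\,V_\ell$. To each other summand we apply Lemma 4, with $r+1$ in place of $r$, $g=g_i$, and $z=\sqrt t$. Using $\ell!\ge(\ell/e)^\ell$, these summands total at most

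$$\frac{10(r+1)V_\ell}{\log^{(r)}\sqrt t}\sum_{g=1}^\ell\log\frac{e(r+1)\ell}{g}\le\frac{10(r+1)\,\ell\log\big(e^2(r+1)\big)}{\log^{(r)}\sqrt t}\,V_\ell.$$

Hence $V_t=O(t/\log^{(r)}t)\,V_\ell$. Lemma 1 gives $V_\ell=\Phi_\ell\le U_\ell$, which completes the proof. $\square$

## 7. Conclusion

We have determined, up to $o(t)$, the largest factor by which one lookahead horizon can outperform another in active search. To this accuracy, the factor depends only on the budget and the losing horizon, whether the winning horizon is longer or shorter. It stays near $t/2$ until the horizon is of order $t/\log^*t$, and then falls along a parabola. Where the factor is $o(t)$, Theorem 2 gives its order for horizons that are a fixed fraction of the budget. We have not determined its order in the rest of that range.

These are worst-case statements, and they are consistent with the empirical gains from short lookahead reported by Garnett et al. (2012). They show that any guarantee explaining those gains must restrict the search problem, for example through the structure of the prior.
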